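# A Short Termination Proof for Automata Learning with an Incomplete but Inductive Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm $L^{\mathrm{IndA}}$ of Stan, Pommellet and Jacquot learns some member of a *target class* of languages from a teacher whose answers may be incomplete or conditional. Their main theorem states that it terminates after at most $n-1$ UNSAT core refinements whenever some target has index $n$. We give a short, self-contained proof built on two observations. A target defines a valuation that can only falsify closure clauses, so every core exposes a new state of that target. The Rivest–Schapire evaluation is constant along suffixes already in the table, so every counterexample supplies a new suffix. We also show that finitely many hypotheses are tried between refinements, a step left implicit in the original proof, and that a tacit assumption of that proof on inductive answers cannot be dropped.

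## 1 Introduction

Verification problems often ask for a regular language without singling one out. Any inductive invariant proves a system safe, and any separator solves a separation problem. Stan et al. [7] describe such problems by a *target class* of acceptable languages, and introduce a teacher, IdMAT, that only states facts shared by all of them. Some of these facts are implications between words.

**Example 1.** Over $\Sigma=\{a\}$, let the targets be the languages that contain $\varepsilon$, omit $a$, and contain $aaa$ if they contain $aa$. The teacher can classify $\varepsilon$ and $a$. It cannot classify $aa$, but it can say that accepting $aa$ entails accepting $aaa$.

Their learner $L^{\mathrm{IndA}}$ encodes an observation table as a SAT instance. A model yields a hypothesis, and a counterexample to this hypothesis adds suffixes to the table. When there is no model, an UNSAT core determines which prefixes to add. By [7, Theorem 4], the learner halts after at most $n-1$ steps of the latter kind if some target has index $n$.

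**Our contributions.** We prove this theorem for the same algorithm, encoding and bound (Sec. 4), using no result of [7]. The whole proof is Appendix A. It differs from the original in three ways.

1. *Cores.* The original argues by contradiction and builds a model of a given core. This requires a successor for every state and letter, chosen by three cases that depend on the core. We choose no successors and let closure clauses fail. One valuation then serves for all cores, and the clause it falsifies names the new state (Lemma 1).
2. *Counterexamples.* The original proves two existence properties and two refinement theorems. It extends a model to a larger table and locates a breaking point, with four cases for inductive counterexamples. We use two identities in the current model, and no breaking point (Lemma 2). Both refinement theorems follow (Corollary 1).
3. *Halting.* The original bounds the refinements but not the hypotheses tried between them. Lemma 2 and a count of suffixes settle this.

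The argument of [7] takes for granted that the table records the implications the teacher reports between its cells. We name this condition (R) and check it for both teachers of [7]. The bound $n-1$ does not need it, but halting can fail without it (Example 3).

### 1.1 Related Work

Stan et al. [7] give the only earlier proof we know of. We keep their measure of progress, a prefix-closed set of words that a fixed target pairwise distinguishes, and their idea of reading a valuation off that target. Counting distinguished prefixes goes back to Angluin [1]. In [7, Appendix D.1], the default successor $\varepsilon$ need not be equivalent to the word it represents. Checking the congruence clauses there thus calls for a further argument, for instance from the minimality of the core. Our valuation has no default case, and our cores need not be minimal.

Moeller et al. [5] had already used UNSAT cores to select prefixes under an incomplete teacher, with a queue of tables. The fact that every core meets the clauses falsified by any valuation is the easy half of the hitting set duality used by Liffiton and Sakallah [4].

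Rivest and Schapire [6] introduced the counterexample analysis that [7] adapts, and Isberner and Steffen [2] recast it as a search in a Boolean sequence. Our identity (1) is the contrapositive of the observation behind this analysis.

Laumen et al. [3] prove termination of another learner for separating automata by counting hypotheses, each of which is refuted once and for all. The refinement theorems of [7] exclude a model rather than a hypothesis, so we count suffixes instead.

## 2 Preliminaries

### 2.1 Regular languages

Fix a finite non-empty alphabet $\Sigma$ and a strict total order $<$ on $\Sigma^*$. For $0\le k\le |w|$, we split a word as $w=w_{<k}\,w_{\ge k}$, where $w_{<k}$ has length $k$. For a language $L$, we set $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise. We use the same symbol for a deterministic finite automaton (DFA) and its language.

We write $u\equiv_L v$ if $L(us)=L(vs)$ for every word $s$. The *index* of $L$ is the number of classes of $\equiv_L$.

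### 2.2 SAT solving

A *valuation* gives Boolean values to the variables of a finite set of clauses. It is a *model* if it satisfies every clause. A *core* is any unsatisfiable subset of the clauses, minimal or not. Every valuation therefore falsifies a clause of every core.

## 3 The IdMAT Framework

We recall the setting of [7]. Fix a non-empty class $\mathcal T\subseteq 2^{\Sigma^*}$ of *targets*. A teacher consists of two computable functions.

The *membership oracle* maps a word $w$ and a finite set of words $A$ to an answer $\mathtt{MEM}(w,A)$, which is one of the following:

- $1$, in which case every target contains $w$;
- $0$, in which case no target contains $w$;
- a set of pairs $(u,v)\in(A\times\{w\})\cup(\{w\}\times A)$, in which case every target containing $u$ contains $v$, for each of these pairs.

We abbreviate $\mathtt{MEM}(w,\emptyset)$ to $\mathtt{MEM}(w)$, and call a pair $(u,v)$ *reported* if $(u,v)\in\mathtt{MEM}(u,\{v\})$.

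The *validity oracle* maps a regular language $H$ to $\mathtt{VAL}(H)=1$ if $H\in\mathcal T$. Otherwise, $\mathtt{VAL}(H)$ is one of the following:

- a *simple counterexample*, that is, a word $w$ such that $\mathtt{MEM}(w)$ is Boolean and differs from $H(w)$;
- an *inductive counterexample*, that is, a reported pair $(u,v)$ with $H(u)=1$ and $H(v)=0$.

## 4 The $L^{\mathrm{IndA}}$ Active Learning Algorithm

Sections 4.1 to 4.4 restate the algorithm of [7]. Section 4.5 contains our results.

### 4.1 Data structures

The learner keeps finite sets $P$ of *prefixes* and $S$ of *suffixes*. Both contain $\varepsilon$, and $P$ is prefix-closed. The *cells* of the table are the words of $(P\cup P\Sigma)S$. Let $U$ be the set of cells $w$ such that $\mathtt{MEM}(w)$ is not Boolean. Let $\mathrm{IP}$ be the set of pairs occurring in the answers $\mathtt{MEM}(w,U)$ for $w\in U$.

In [7, Appendix C.3], a reported pair is taken to belong to $\mathrm{IP}$ as soon as both its words are cells. We only need a weaker form of this assumption:

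> **(R)** For all $P$ and $S$, every reported pair $(u,v)$ of cells satisfies $(u,v)\in\mathrm{IP}$ or $\mathtt{MEM}(v)=1$.

The teachers of [7] for language separation and regular model checking both satisfy (R); see Appendix B.2.

### 4.2 Outlining the learning loop

Starting from $P=S=\{\varepsilon\}$, the learner repeatedly builds the clauses $\mathcal C_{P,S}$ of Section 4.3 and performs one of two steps.

- **Core refinement.** If $\mathcal C_{P,S}$ has no model, it picks a core and adds $pa$ to $P$ for every clause $(\mathtt{clos}_{p,a})$ in that core.
- **Validity query.** Otherwise, it picks a model $m$ and submits the hypothesis $H_m$. If $\mathtt{VAL}(H_m)=1$, it returns $H_m$. If not, it picks a breaking interval or rectangle of the counterexample (Sec. 4.4) and adds the suffixes this supplies to $S$.

### 4.3 Generating the hypothesis

The variables of $\mathcal C_{P,S}$ are $x_w$ for $w\in U$, and $b_p$ and $e_{p,a,q}$ for $p,q\in P$ and $a\in\Sigma$. For a cell $w$, let $\nu(w)$ stand for the variable $x_w$ if $w\in U$, and for the constant $\mathtt{MEM}(w)$ otherwise. The clauses are as follows, with $p,q,q'\in P$, $a\in\Sigma$ and $s\in S$.

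| Name | Clause | Condition |
|---|---|---|
| $(\mathtt{basis}_\varepsilon)$ | $b_\varepsilon$ | |
| $(\mathtt{basis})$ | $b_{pa}\to b_p$ | $pa\in P$ |
| $(\mathtt{reach})$ | $b_{pa}\to e_{p,a,pa}$ | $pa\in P$ |
| $(\mathtt{succ})$ | $e_{p,a,q}\to b_q$ | |
| $(\mathtt{det})$ | $e_{p,a,q}\to\neg e_{p,a,q'}$ | $q<q'$ |
| $(\mathtt{sharp})$ | $b_{pa}\wedge b_q\to\neg e_{p,a,q}$ | $pa\in P,\ q<pa$ |
| $(\mathtt{congr})$ | $e_{p,a,q}\to(\nu(pas)\leftrightarrow\nu(qs))$ | $q\ne pa$ |
| $(\mathtt{ind})$ | $x_u\to x_v$ | $(u,v)\in\mathrm{IP}$ |
| $(\mathtt{clos}_{p,a})$ | $b_p\to\bigvee_{q\in P}e_{p,a,q}$ | |

Let $m$ be a model. For any word $w$, let $\nu_m(w)$ be $\mathtt{MEM}(w)$ if this is Boolean, else $m[x_w]$ if this is defined, else the blank $\square$. Thus $\nu_m$ is Boolean on cells.

The states of the DFA $H_m$ are the prefixes $p$ with $m[b_p]=1$. The initial state is $\varepsilon$, and $p$ is final if $\nu_m(p)=1$. The $a$-successor of a state $p$ is the prefix $q$ with $m[e_{p,a,q}]=1$. It exists by $(\mathtt{clos}_{p,a})$, is unique by $(\mathtt{det})$, and is a state by $(\mathtt{succ})$. We write $\sigma(w)$ for the state reached by reading $w$.

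### 4.4 Analyzing counterexamples

For a word $w$ and $0\le k\le|w|$, define the *partial computation* and its *evaluation* by
$$c_{w,k}=\sigma(w_{<k})\,w_{\ge k},\qquad \alpha_w(k)=\nu_m(c_{w,k}).$$
In particular, $c_{w,0}=w$ and $\alpha_w(|w|)=\nu_m(\sigma(w))=H_m(w)$.

**Definition 1.** A *breaking interval* (BI) of a simple counterexample $w$ is an interval $[i..j]\subseteq[0..|w|]$, with $i<j$, such that $\alpha_w(i)$ and $\alpha_w(j)$ are Boolean and distinct. It *supplies* the suffixes $w_{\ge k}$ for $i<k\le j$.

For an inductive counterexample $(u,v)$, define
$$\alpha_{u,v}(k,l)=\begin{cases}1&\text{if }(c_{u,k},c_{v,l})\text{ is reported},\\ \alpha_u(k)\to\alpha_v(l)&\text{otherwise, if both values are Boolean},\\ \square&\text{in the remaining cases.}\end{cases}$$

**Definition 2.** A *breaking rectangle* (BR) of $(u,v)$ is a non-empty rectangle $[i..i']\times[j..j']\subseteq[0..|u|]\times[0..|v|]$ such that $\alpha_{u,v}(i,j)$ and $\alpha_{u,v}(i',j')$ are Boolean and distinct. It *supplies* the suffixes $u_{\ge k}$ for $i\le k\le i'$ and $v_{\ge l}$ for $j\le l\le j'$.

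Read literally, the predicate of [7] is blank on an unreported pair when one value comes from the teacher and the other from $m$. The existence proof in [7, Appendix C.2] evaluates such pairs as we do. Under either reading, a BR of [7] is a BR of Definition 2.

### 4.5 Termination and correctness

Given a target $T$, a *$T$-basis* is a prefix-closed set of words that contains $\varepsilon$ and has no two distinct $\equiv_T$-equivalent elements.

**Lemma 1 (Appendix A.1).** *Let $T\in\mathcal T$ and let $B\subseteq P$ be a $T$-basis. Every core of $\mathcal C_{P,S}$ contains a clause $(\mathtt{clos}_{p,a})$ such that $p\in B$ and $pa$ is $\equiv_T$-equivalent to no word of $B$.*

Intuitively, $B$ is a fragment of the minimal DFA of $T$. It agrees with everything the teacher says, so its only possible defect is a transition that leaves it.

**Lemma 2 (Appendix A.2).** *Assume (R), and let $m$ be a model of $\mathcal C_{P,S}$. Every counterexample to $H_m$ has a BI or a BR, and each of its BIs or BRs supplies a suffix outside $S$.*

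Intuitively, $m$ already respects the suffixes in $S$, so the evaluation cannot change along them.

**Theorem 1 ([7, Theorem 4]; Appendix A.3).** *Suppose that some target has finite index $n$. Whichever models, cores, BIs and BRs it picks, $L^{\mathrm{IndA}}$ performs at most $n-1$ core refinements. Under (R), it halts and returns a member of $\mathcal T$.*

The refinement theorems of [7] are not needed for this proof, but follow from Lemma 2.

**Corollary 1 ([7, Theorems 2 and 3]; Appendix B.1).** *In the setting of Lemma 2, let $S'$ be $S$ together with the suffixes supplied by a BI or a BR. No model of $\mathcal C_{P,S'}$ extends $m$.*

For simple counterexamples, the proofs of Lemma 2 and Corollary 1 do not use (R). The next two examples show that the bound is tight and that (R) cannot be removed from Theorem 1.

**Example 2.** Over $\Sigma=\{a\}$, let the only target be the set of words whose length is a multiple of $n$. It has index $n$, so the returned DFA has at least $n$ states, all in $P$. Since $P$ is prefix-closed over one letter, a refinement adds at most one word to it. Hence $n-1$ refinements are needed.

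**Example 3.** The class of Example 1 contains $\{\varepsilon\}$, of index $2$. Let $\mathtt{MEM}(\varepsilon,A)=1$ and $\mathtt{MEM}(a,A)=0$ for all $A$. Let $\mathtt{MEM}(aa,\{aaa\})=\{(aa,aaa)\}$, and let every other membership answer be $\emptyset$. On a non-target, let $\mathtt{VAL}$ return the first misclassified word among $\varepsilon$ and $a$ if there is one, and $(aa,aaa)$ otherwise. This teacher meets the definitions of Section 3, yet $\mathrm{IP}$ is always empty.

The first instance is unsatisfiable, and $P$ becomes $\{\varepsilon,a\}$. From then on, whatever $S$ is, there is a model whose true variables are $b_\varepsilon$, $b_a$, $e_{\varepsilon,a,a}$, $e_{a,a,\varepsilon}$, and the $x_w$ with $|w|$ even. Its hypothesis $(aa)^*$ has the counterexample $(aa,aaa)$, with BR $[0..2]\times[0..3]$. A run that always picks this model never halts.

## 5 Conclusion and Further Developments

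Termination of $L^{\mathrm{IndA}}$ rests on two counts. Each core adds a state of a fixed target, and each counterexample adds a suffix from a finite set.

For a teacher that violates (R), the learner can add the clause $\nu(u)\to\nu(v)$ for every reported pair of cells. These clauses hold under the valuation of Appendix A.1 and give identity (2) of Appendix A.2. The amended learner thus satisfies all of Theorem 1 for every teacher.

Our count of suffixes ranges over all DFAs with states in $P$, so it gives a poor bound on the number of validity queries. We do not know how far a careful choice of BIs and BRs can lower this number.

## A Termination and Correctness of $L^{\mathrm{IndA}}$

### A.1 Proof of Lemma 1

Consider the valuation given by
$$x_w\iff w\in T,\qquad b_p\iff p\in B,\qquad e_{p,a,q}\iff q\in B\text{ and }pa\equiv_T q.$$
Both basis clauses hold because $B$ contains $\varepsilon$ and is prefix-closed. Clauses $(\mathtt{reach})$ and $(\mathtt{succ})$ hold by the definition of $e_{p,a,q}$. Clauses $(\mathtt{det})$ and $(\mathtt{sharp})$ hold because distinct words of $B$ are inequivalent. The teacher's answers are true of $T$, so $(\mathtt{ind})$ holds and every $\nu(w)$ evaluates to $T(w)$, which gives $(\mathtt{congr})$.

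Every core contains a falsified clause, which must therefore be some $(\mathtt{clos}_{p,a})$. Its falsity means that $p\in B$ and that no $q\in B$ satisfies $pa\equiv_T q$. ∎

### A.2 Proof of Lemma 2

First, for any word $w$ and $0\le k<|w|$,
$$w_{\ge k+1}\in S\quad\Longrightarrow\quad\alpha_w(k)=\alpha_w(k+1).\tag{1}$$
Indeed, write $w_{\ge k}=as$ with $a\in\Sigma$, let $p=\sigma(w_{<k})$, and let $q$ be the $a$-successor of $p$. The two values are $\nu_m(pas)$ and $\nu_m(qs)$. They are equal trivially if $q=pa$, and by $(\mathtt{congr})$ otherwise.

Second, for an inductive counterexample $(u,v)$,
$$u_{\ge k},\,v_{\ge l}\in S\quad\Longrightarrow\quad\alpha_{u,v}(k,l)=\big(\alpha_u(k)\to\alpha_v(l)\big).\tag{2}$$
Indeed, $c_{u,k}$ and $c_{v,l}$ are cells, so their values are Boolean. If this pair is not reported, (2) is the definition. If it is, both sides equal $1$, by (R) and $(\mathtt{ind})$.

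*Existence.* A simple counterexample $w$ has $\alpha_w(0)=\mathtt{MEM}(w)\ne H_m(w)=\alpha_w(|w|)$. An inductive counterexample $(u,v)$ is reported, so $\alpha_{u,v}(0,0)=1$, whereas (2) and $\varepsilon\in S$ give $\alpha_{u,v}(|u|,|v|)=(H_m(u)\to H_m(v))=0$. Thus the full interval or rectangle is breaking.

*New suffix.* If all the suffixes supplied by a BI $[i..j]$ were in $S$, (1) would give $\alpha_w(i)=\alpha_w(j)$. If all those supplied by a BR $[i..i']\times[j..j']$ were in $S$, (1) would give $\alpha_u(i)=\alpha_u(i')$ and $\alpha_v(j)=\alpha_v(j')$, hence $\alpha_{u,v}(i,j)=\alpha_{u,v}(i',j')$ by (2). Neither would be breaking. ∎

### A.3 Proof of Theorem 1

Let $T$ be a target of index $n$. Initially, $P$ contains the $T$-basis $\{\varepsilon\}$. If $P$ contains a $T$-basis $B$ before a core refinement, then by Lemma 1 it contains a strictly larger $T$-basis $B\cup\{pa\}$ afterwards. A $T$-basis has at most $n$ words, so there are at most $n-1$ refinements.

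From some point on, therefore, $P$ is fixed and every step is a validity query. Finitely many DFAs have their states in $P$. Since $\mathtt{VAL}$ is a function, they receive finitely many counterexamples, whose words have finitely many suffixes. Under (R), Lemma 2 shows that every rejected hypothesis adds to $S$ one of these suffixes that was not yet there. Hence some hypothesis is accepted, and it belongs to $\mathcal T$ by the definition of $\mathtt{VAL}$. ∎

## B Complements

### B.1 Proof of Corollary 1

A model $m'$ of $\mathcal C_{P,S'}$ extending $m$ has the same hypothesis and partial computations as $m$, and preserves every Boolean evaluation. The chosen BI or BR is thus still breaking for $m'$, yet it supplies no suffix outside $S'$. This contradicts Lemma 2 applied to $m'$. ∎

### B.2 The teachers of [7] satisfy (R)

The teacher for language separation reports no pair, so (R) is vacuous.

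The teacher for regular model checking views words as configurations of a transition system. On $(w,A)$, it answers $1$ if $w$ is reachable from an initial configuration, and $0$ if $w$ can reach a bad one. Otherwise, it returns all pairs $(u,v)\in(A\times\{w\})\cup(\{w\}\times A)$ such that $u$ can reach $v$.

Let $(u,v)$ be a reported pair of cells. Then $u\in U$, and $u$ can reach $v$ but no bad configuration. So $v$ cannot reach a bad configuration either, and $\mathtt{MEM}(v)\ne0$. Hence either $\mathtt{MEM}(v)=1$, or $v\in U$ and $(u,v)\in\mathtt{MEM}(u,U)\subseteq\mathrm{IP}$. ∎
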